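\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\Rlin}{\widetilde{R}}
\newcommand{\scD}{\mathcal{D}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\sign}{\mathrm{sign}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
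\newtheorem{prop}{Proposition}

\begin{document}

\title{Scale-Invariant Online Learning \\ with Logarithmic Dependence on the Comparator Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online linear predictor is scale-invariant if its predictions do not depend on the units of the individual features. For Lipschitz losses, the known regret bounds of such predictors either grow at least linearly with the rescaled weights of the comparator, or involve range ratios and condition numbers that can make them vacuous.

We give a scale-invariant algorithm whose regret scales with the size of the comparator's \emph{predictions}, and depends on its weights only through their logarithms. The bound holds on every data sequence and has no range ratio, condition number, or logarithm of the horizon. Up to absolute constants it implies both bounds of Orabona, Crammer, and Cesa-Bianchi, and it improves their dependence on the weights exponentially. Matching lower bounds determine the minimax regret as a function of horizon, dimension, feature sparsity, weight norm, and prediction size. The optimal algorithm requires integration over $\R^d$. We also give a polynomial-time algorithm that keeps the logarithmic dependence on the weights, at a higher cost in the dimension.
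\end{abstract}

\section{Introduction}
\label{sec-intro}
The features of a prediction problem often come in unrelated units, and an online learner cannot normalize them in advance. This motivates \emph{scale-invariant} algorithms, whose predictions do not change when each feature is multiplied by its own nonzero constant. Such algorithms were introduced by \citet{RML13} and by \citet{OCC15}. The latter work uses mirror descent with time-varying regularizers, and its main theorem bounds the regret against a linear predictor $\bu$ in terms of the rescaled weights $v_i = |u_i|\max_t|x_{t,i}|$. With the best tuning, the bound is of order $\norm{\bv}_1\sqrt{T\ln m}$, where $T$ is the horizon and $m$ is the largest number of nonzero features in an instance. Later algorithms need no tuning and adapt to the gradients of each coordinate \citep{Kot17,KKW19,MK20,Cut20}. All these coordinate-wise bounds grow at least linearly with the weights. When features are correlated, however, a good predictor may have large weights that nearly cancel, so that its predictions are much smaller than $\norm{\bv}_1$.

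A second line of work measures the comparator by its predictions. The invariant second-order algorithms of \citet{LACL16}, \citet{Kot17}, and \citet{MK20} have bounds of this kind. These bounds also depend on the conditioning of the data or on the ratio between late and early feature magnitudes, and one irrelevant feature of growing scale can make them linear in $T$. Some dependence beyond the predictions is unavoidable: \citet{Kot17} showed that their size alone gives no nontrivial bound in dimension two or more, and \citet{CQRZ26} proved a similar impossibility for the square loss. The known remedies assume that the scales are given \citep{CO18}, that all instances are available in advance \citep{QRZ24}, or that the instances are smoothed \citep{CQRZ26}.

In this paper we determine the dependence that is needed on arbitrary sequences. If the predictions of $\bu$ have root mean square at most $C$, our algorithm has regret of order
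\[
    C\sqrt{T\left(1+\sum_{i=1}^d\ln\left(1+\frac{m\,v_i^2}{C^2}\right)\right)}~,
\]
apart from the usual terms for not knowing $C$. Both bounds of \citet{OCC15} follow up to absolute constants. We prove matching lower bounds, which hold even when the scales are known. The resulting minimax regret has three regimes, in which it grows roughly as $\norm{\bv}_1$, as $\sqrt{\norm{\bv}_1}$, and as $\sqrt{\ln\norm{\bv}_1}$.

Our algorithm averages betting strategies under a heavy-tailed prior, and contracts this prior whenever a feature exceeds its previous range. The difficulty is that this may happen at every step, by an arbitrary factor. We use a \emph{self-decomposable} prior, for which a contraction amounts to removing independent noise. The cost of a contraction is then proportional to the variance removed, and these costs telescope.

We do not know how to implement this algorithm efficiently. We therefore give a second algorithm, with closed-form updates, whose regret is $C\sqrt{\norm{\bu}_0\,d\,T}$ up to logarithmic factors. A reduction from sparse regression suggests that efficient algorithms must lose some polynomial factor in $d$.

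\section{Online linear prediction}
\label{sec-def}
At step $t=1,2,\dots$ the learner receives an instance $\bx_t\in\R^d$, predicts $\yhat_t$, and pays $\ell(\yhat_t,y_t)$. The loss is convex and $L$-Lipschitz in its first argument, and $L$ is known. Nothing is assumed about the examples. Our algorithms predict $0$ when $\bx_t=\bzero$, so their predictions can always be written as $\bw_t^\top\bx_t$. The regret against $\bu\in\R^d$ is
\[
    R_T(\bu)=\sum_{t=1}^T\ell(\yhat_t,y_t)-\sum_{t=1}^T\ell\bigl(\bu^\top\bx_t,y_t\bigr)~.
\]
Let $Lg_t$ be a subderivative of $\ell(\cdot,y_t)$ at $\yhat_t$, so that $|g_t|\le1$. Convexity gives
\[
    R_T(\bu)\le L\,\Rlin_T(\bu)
    \qquad\text{where}\qquad
    \Rlin_T(\bu)=\sum_{t=1}^T g_t\bigl(\yhat_t-\bu^\top\bx_t\bigr)~.
\]
All our upper bounds are on $\Rlin_T$, which is an affine function of $\bu$. They hold for every sequence $g_t\in[-1,1]$.

\subsection{Notation and earlier bounds}
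We write $\norm{\cdot}_0$ for the number of nonzero entries, $\be_i$ for the standard basis vectors, and $[n]=\{1,\dots,n\}$. The symbols $O$, $\Omega$, $\Theta$ hide absolute constants only. Let
\[
    b_{t,i}=\max_{s\le t}|x_{s,i}|~,\qquad m_t=\max\Bigl\{1,\max_{s\le t}\norm{\bx_s}_0\Bigr\}~.
\]
For a comparator $\bu$, define the rescaled weights $\bv$ and the prediction size $C_T(\bu)$ by
\[
    v_i=|u_i|\,b_{T,i}~,\qquad C_T(\bu)=\sqrt{\frac1T\sum_{t=1}^T\bigl(\bu^\top\bx_t\bigr)^2}~.
\]
Coordinates with $b_{T,i}=0$ play no role, and in the upper bounds we may take $u_i=0$ for them. We have $C_T(\bu)\le\min\{\norm{\bv}_1,\sqrt{m_T}\norm{\bv}_2\}$, and the gap can be arbitrarily large. In this notation, Theorem~1 of \citet{OCC15} provides two algorithms, with a parameter $\eta>0$, whose regrets are respectively at most
\begin{equation}
\label{eq:occ}
    L\sqrt{e(T+1)(2\ln m_T-1)}\left(\frac{\norm{\bv}_1^2}{2\eta}+\eta\right)
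    \qquad\text{and}\qquad
    L\sqrt{d(T+1)}\left(\frac{\norm{\bv}_2^2}{2\eta}+\eta\right)~.
\end{equation}

\section{Betting with a time-varying prior}
\label{sec-lemma}
We bound the regret through a lower bound on the reward $-\sum_t g_t\yhat_t$, following \citet{MO14} and \citet{OP16}. To each $\bw\in\R^d$ we associate a gambler who stakes the signed fraction $\tanh(\bw^\top\bx_t)$ of its wealth at step $t$. Its log-wealth is
\[
    F_t(\bw)=\sum_{s=1}^t\ln\bigl(1-g_s\tanh(\bw^\top\bx_s)\bigr)~,\qquad F_0=0~.
\]
As in \citet{Cov91}, we average these gamblers under a prior. The next two lemmas, proved in the Appendix, collect what we need about the gamblers and the prior.
\begin{lemma}
\label{l:tanh}
For $g\in[-1,1]$, the function $\phi(a)=\ln(1-g\tanh a)$ satisfies $\phi(0)=0$, $\phi'(0)=-g$, and $\phi''\ge-\frac{2|g|}{1+|g|}$ on $\R$.
\end{lemma}
\begin{lemma}
\label{l:student}
Let $\xi$ have density $p(z)=\frac{2}{\pi}(1+z^2)^{-2}$. Then $\E\xi=0$, $\E\xi^2=1$, and the following hold.
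\begin{enumerate}
\item[(i)] For each $c\in(0,1]$ there is a random variable $\zeta$, independent of $\xi$, with mean $0$ and variance $1-c^2$, such that $c\,\xi+\zeta$ has the same law as $\xi$.
\item[(ii)] For each $z\in\R$, $\E\ln\frac{p(\xi)}{p(\xi+z)}\le2\ln(1+z^2)$.
\end{enumerate}
\end{lemma}
Part (i) is the self-decomposability of Student's distribution, which is classical \citep{Hal79}. Heavy-tailed priors, and their comparison with a translate as in (ii), were used for sparse regression by \citet{DT12} and \citet{Ger13}. The new step here is the use of (i) to change the scale of each coordinate during learning.

Set $h_t=\frac{2|g_t|}{1+|g_t|}\le\min\{1,2|g_t|\}$. By Lemma~\ref{l:tanh},
\begin{equation}
\label{eq:taylor}
    F_t(\bw+\bzeta)\ge F_t(\bw)+\nabla F_t(\bw)^\top\bzeta-\frac12\sum_{s=1}^t h_s\bigl(\bzeta^\top\bx_s\bigr)^2~.
\end{equation}
Hence, if $\bzeta$ has independent centered coordinates of finite variance,
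\begin{equation}
\label{eq:noise}
    \E F_t(\bw+\bzeta)\ge F_t(\bw)-\frac12\sum_{s=1}^t h_s\sum_{i=1}^d x_{s,i}^2\,\E\zeta_i^2~.
\end{equation}

Let $\bxi\in\R^d$ have independent coordinates with density $p$. Let $\Gamma_t$ be the diagonal matrix with entries $\gamma_{t,i}=1/(\sqrt{m_t}\,b_{t,i})$ if $b_{t,i}>0$, and $\gamma_{t,i}=0$ otherwise. Once $\gamma_{t,i}$ is positive, it is nonincreasing in $t$. For $\sigma>0$, the prior at step $t$ is the law of $\sigma\Gamma_t\bxi$. We account for its contractions by
\[
    \Delta_t=\sum_{s=1}^{t-1}h_s\sum_{i=1}^d x_{s,i}^2\bigl(\gamma_{s,i}^2-\gamma_{t,i}^2\bigr)\ \ge0~,
\]
and we define the potential and the bet
\[
    W_t^\sigma=e^{-\sigma^2\Delta_t/2}\,\E\Bigl[e^{F_t(\sigma\Gamma_t\bxi)}\Bigr]~,\qquad
    \beta_t^\sigma=e^{-\sigma^2\Delta_t/2}\,\E\Bigl[e^{F_{t-1}(\sigma\Gamma_t\bxi)}\tanh\bigl(\sigma\bx_t^\top\Gamma_t\bxi\bigr)\Bigr]~,
\]
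with $\Delta_0=0$ and $W_0^\sigma=1$. The bet $\beta_t^\sigma$ does not depend on $g_t$.
\begin{lemma}
\label{l:main}
For all $\sigma>0$, $T\ge1$, and $\bw\in\R^d$,
\begin{align}
\label{eq:reward}
    -\sum_{t=1}^T g_t\beta_t^\sigma&\ge W_T^\sigma-1~,\\
\label{eq:potential}
    \ln W_T^\sigma&\ge F_T(\bw)-\frac{\sigma^2}{2}\sum_{t=1}^T h_t-2\sum_{i=1}^d\ln\left(1+\frac{m_T\,w_i^2\,b_{T,i}^2}{\sigma^2}\right)~.
\end{align}
\end{lemma}
\begin{proof}
The function $F_{t-1}$ depends only on the coordinates with $b_{t-1,i}>0$. For each of them, Lemma~\ref{l:student}(i) shows that $\sigma\gamma_{t-1,i}\xi_i$ has the law of $\sigma\gamma_{t,i}\xi_i+\zeta_i$. Here the $\zeta_i$ are centered, independent of each other and of $\bxi$, and $\E\zeta_i^2=\sigma^2(\gamma_{t-1,i}^2-\gamma_{t,i}^2)$. Put $\zeta_i=0$ on the other coordinates. Then
\[
    \sum_{s=1}^{t-1}h_s\sum_{i=1}^d x_{s,i}^2\,\E\zeta_i^2=\sigma^2(\Delta_t-\Delta_{t-1})~.
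\]
Conditioning on $\bxi$ and applying Jensen's inequality and \eqref{eq:noise}, we get
\[
    \E e^{F_{t-1}(\sigma\Gamma_{t-1}\bxi)}
    =\E e^{F_{t-1}(\sigma\Gamma_t\bxi+\bzeta)}
    \ge e^{-\sigma^2(\Delta_t-\Delta_{t-1})/2}\,\E e^{F_{t-1}(\sigma\Gamma_t\bxi)}~.
\]
Therefore
$W_{t-1}^\sigma\ge e^{-\sigma^2\Delta_t/2}\,\E e^{F_{t-1}(\sigma\Gamma_t\bxi)}=W_t^\sigma+g_t\beta_t^\sigma$.
Summing over $t$ proves \eqref{eq:reward}.

For \eqref{eq:potential}, discard the coordinates with $b_{T,i}=0$ and let $z_i=w_i/(\sigma\gamma_{T,i})$. We translate $\bxi$ by $\bz$, and then apply Jensen's inequality, \eqref{eq:noise}, and Lemma~\ref{l:student}(ii):
\begin{align*}
    \ln\E e^{F_T(\sigma\Gamma_T\bxi)}
    &=\ln\E\left[e^{F_T(\bw+\sigma\Gamma_T\bxi)}\prod_i\frac{p(\xi_i+z_i)}{p(\xi_i)}\right]\\
    &\ge F_T(\bw)-\frac{\sigma^2}{2}\sum_{t=1}^T h_t\sum_i x_{t,i}^2\gamma_{T,i}^2-2\sum_i\ln(1+z_i^2)~.
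\end{align*}
It remains to subtract $\sigma^2\Delta_T/2$ and to observe that
\[
    \Delta_T+\sum_{t=1}^T h_t\sum_i x_{t,i}^2\gamma_{T,i}^2
    =\sum_{t=1}^T h_t\sum_i x_{t,i}^2\gamma_{t,i}^2
    \le\sum_{t=1}^T h_t\frac{\norm{\bx_t}_0}{m_t}
    \le\sum_{t=1}^T h_t~.\qedhere
\]
\end{proof}

\section{Scale-invariant regret bounds}
\label{sec-main}
The best value of $\sigma$ depends on the horizon and on the comparator. Algorithm~\ref{alg:main} combines all values in $\Sigma=\{2^j:j\in\mathbb{Z}\}$, with weights proportional to $1/\sigma$. Improper mixtures over learning rates were used by \citet{KvE15}. The form of our dependence on the parameter $\epsilon$ is the one obtained for known scales by \citet{ZCP22}.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE{\bfseries Parameter:} $\epsilon>0$
\FOR{$t=1,2,\dots$}
\STATE Receive $\bx_t$ and compute $\Gamma_t$ and $\Delta_t$
\STATE Predict $\yhat_t=\epsilon\sum_{\sigma\in\Sigma}\beta_t^\sigma/\sigma$
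\STATE Receive $g_t$ and form $F_t$
\ENDFOR
\end{algorithmic}
\caption{Betting with a contracting prior}
\label{alg:main}
\end{algorithm}

The series converges absolutely. Indeed, the map $\bw\mapsto e^{F_{t-1}(\bw)}\tanh(\bw^\top\bx_t)$ is bounded, has bounded Hessian, and vanishes at $\bzero$. Since $\bxi$ is centered with finite variance, $|\beta_t^\sigma|/\min\{1,\sigma^2\}$ is bounded in $\sigma$. The algorithm is also scale-invariant. It uses the instances only through the products $\gamma_{t,i}x_{s,i}$, and a change of sign in a feature is absorbed by the symmetry of $p$.

We can now state our main result.
\begin{theorem}
\label{th:main}
For every sequence of examples, every $T\ge1$, every $\bu\in\R^d$, and every positive $C\ge C_T(\bu)$, Algorithm~\ref{alg:main} satisfies
\[
    \frac{R_T(\bu)}{L}\le\Rlin_T(\bu)\le\sqrt{T}\left(3\epsilon+4C\sqrt{\ln\left(e+\frac{C}{\epsilon}\right)+\sum_{i=1}^d\ln\left(1+\frac{m_T\,u_i^2\,b_{T,i}^2}{C^2}\right)}\right)~.
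\]
More generally, the bound holds with $\sqrt{H}$ in place of $\sqrt{T}$ for all $H,C>0$ such that $\sum_{t\le T}h_t\le H$ and $\sum_{t\le T}h_t(\bu^\top\bx_t)^2\le C^2H$.
\end{theorem}
\begin{proof}
Since $h_t\le1$, it suffices to prove the general statement. Let $Z=-\sum_t g_t\bu^\top\bx_t$. Taking $\bw=\bzero$ in \eqref{eq:potential} gives $W_T^\sigma\ge e^{-\sigma^2H/2}$, and so
\begin{equation}
\label{eq:floor}
    W_T^\sigma-1\ge-\min\bigl\{1,\sigma^2/\sigma_0^2\bigr\}\qquad\text{where}\quad\sigma_0=\sqrt{2/H}~.
\end{equation}
Let $q\sigma_0$, with $q\in[1,2)$, be the least element of $\Sigma$ that is at least $\sigma_0$. Summing two geometric series,
\[
    \sum_{\sigma\in\Sigma}\frac{\min\{1,\sigma^2/\sigma_0^2\}}{\sigma}=\frac{q+2/q}{\sigma_0}\le\frac{3}{\sigma_0}\le3\sqrt{H}~.
\]
Now fix one $\sigma\in\Sigma$ with $\sigma\ge\sigma_0$. Sum \eqref{eq:reward} over $\Sigma$ with the weights of the algorithm, and apply \eqref{eq:floor} to all terms but the fixed one. This yields
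\begin{equation}
\label{eq:single}
    \Rlin_T(\bu)\le3\epsilon\sqrt{H}+Z-\frac{\epsilon}{\sigma}W_T^\sigma~.
\end{equation}
Let $K=\sum_i\ln(1+m_Tv_i^2/C^2)$ and $D=K+\ln(e+C/\epsilon)\ge1$. By \eqref{eq:taylor} at the origin, $F_T(\sigma\bu/C)\ge\sigma Z/C-\sigma^2H/2$. Hence \eqref{eq:potential} with $\bw=\sigma\bu/C$ gives
\[
    Z\le\frac{C}{\sigma}\bigl(\ln W_T^\sigma+\sigma^2H+2K\bigr)~.
\]
We substitute this in \eqref{eq:single} and use the inequality
\begin{equation}
\label{eq:log}
    \ln W-aW\le\ln(1/a)\qquad\text{for all }a,W>0
\end{equation}
with $a=\epsilon/C$, obtaining
\[
    \Rlin_T(\bu)\le3\epsilon\sqrt{H}+C\left(\sigma H+\frac{2D}{\sigma}\right)~.
\]
Finally, choose $\sigma\in\Sigma$ in the interval $\bigl[\sqrt{2D/H},\,2\sqrt{2D/H}\bigr)$. Then $\sigma\ge\sigma_0$, and the last bracket is at most $\frac52\sqrt{2DH}\le4\sqrt{DH}$.
\end{proof}

Bounds in terms of norms of the weights are special cases of Theorem~\ref{th:main}.
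\begin{cor}
\label{cor:old}
Let $S_i=\bigl(b_{T,i}^2+\sum_t h_tx_{t,i}^2\bigr)^{1/2}$ and $N=\sum_i|u_i|S_i$. For Algorithm~\ref{alg:main}, $\Rlin_T(\bu)-3\epsilon\sqrt{T}$ is at most each of
\begin{align}
\label{eq:l1}
    &4\norm{\bv}_1\sqrt{T\bigl(\ln(e+\norm{\bv}_1/\epsilon)+\ln(1+m_T)\bigr)}~,\\
\label{eq:l2}
    &4\norm{\bv}_2\sqrt{m_TT\bigl(\ln(e+\sqrt{m_T}\norm{\bv}_2/\epsilon)+1\bigr)}~,\\
\label{eq:coord}
    &4N\sqrt{\ln\bigl(e+N/(\epsilon\sqrt{T})\bigr)+\ln(1+m_TT)}~.
\end{align}
\end{cor}
\begin{proof}
If $\bv=\bzero$, let $C\to0$ in Theorem~\ref{th:main}. Otherwise, $\bu$ is the convex combination
\begin{equation}
\label{eq:hull}
    \bu=\sum_{i:\,v_i>0}\frac{v_i}{\norm{\bv}_1}\,\bu^{(i)}
    \qquad\text{with}\qquad
    \bu^{(i)}=\sign(u_i)\frac{\norm{\bv}_1}{b_{T,i}}\,\be_i~.
\end{equation}
Apply the theorem to each $\bu^{(i)}$ with $C=\norm{\bv}_1$. As $\Rlin_T$ is affine, this proves \eqref{eq:l1}. The same argument with the vectors $\sign(u_i)N\be_i/S_i$, $H=T$, and $C=N/\sqrt{T}$ proves \eqref{eq:coord}. For \eqref{eq:l2}, apply the theorem to $\bu$ with $C=\sqrt{m_T}\norm{\bv}_2$ and use $\ln(1+z)\le z$.
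\end{proof}
Since $z\sqrt{\ln(e+z)}=O(1+z^2)$, the choices $\epsilon=\eta$ in \eqref{eq:l1} and $\epsilon=\eta\sqrt{d}$ in \eqref{eq:l2} give the two bounds in \eqref{eq:occ} up to absolute constants.

Bound \eqref{eq:coord} has the coordinate-wise form of \citet{Kot17}, \citet{KKW19}, and \citet{MK20}. The last two works have $g_t^2$ where we have $h_t$. The two quantities coincide when $|g_t|\in\{0,1\}$, as for the hinge and absolute losses. For other losses we can obtain $g_t^2$ by changing the stakes.
\begin{cor}
\label{cor:grad}
There is a scale-invariant algorithm such that, for all $T$, all $\bu$, and all positive $M\ge\max_{t\le T}|\bu^\top\bx_t|$,
\[
    \Rlin_T(\bu)=O\bigl(\epsilon\sqrt{T}+\sqrt{VD}+MD\bigr)~,
\]
where $V=\sum_t g_t^2(\bu^\top\bx_t)^2$ and $D=\ln(e+M/\epsilon)+\sum_i\ln(1+m_TTv_i^2/M^2)$.
\end{cor}
\begin{proof}
Replace $\tanh$ by a fixed smooth function $\psi:\R\to[-\frac12,\frac12]$ with bounded first and second derivatives, such that $\psi(a)=a$ for $|a|\le\frac14$. Replace each $h_t$ by the constant $h=2\norm{\psi''}_\infty+4\norm{\psi'}_\infty^2$, and let $H=hT$. Then \eqref{eq:taylor} still holds, and so do Lemma~\ref{l:main} and \eqref{eq:single}. Take $\sigma\in\Sigma\cap[\sigma_0,2\sigma_0)$ and $1/\lambda=\max\{4M,\sqrt{V/D}\}$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le\frac14$, we have $F_T(\lambda\bu)\ge\lambda Z-\lambda^2V$. Moreover, $\sigma^2H\le8$ and $\lambda^2/\sigma^2=O(T/M^2)$. Thus \eqref{eq:potential} and \eqref{eq:log} give
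\[
    Z-\frac{\epsilon}{\sigma}W_T^\sigma\le\lambda V+\frac1\lambda\left(O(D)+\ln\frac{\sigma}{\lambda\epsilon}\right)~.
\]
Finally, $V\le M^2T$ implies $\sigma/\lambda=O(M)$, so the last logarithm is at most $O(D)$.
\end{proof}

The following example separates Theorem~\ref{th:main} from both families of earlier bounds. Take $d=3$, $L=1$, $|g_t|=1$, and
\begin{equation}
\label{eq:example}
    \bx_t=\bigl(T+s_t,\;T,\;2^t\bigr)\quad\text{with } s_t\in\{-1,+1\}~,\qquad\bu=(1,-1,0)~.
\end{equation}
Here $C_T(\bu)=1$ and $\norm{\bv}_1=\Theta(T)$, so \eqref{eq:occ} and its coordinate-wise refinements are $\Omega(T^{3/2})$. The second-order bound of \citet{Kot17} is at least of order $C_T(\bu)\bigl(T\sum_t\bx_t^\top G_t^\dagger\bx_t\bigr)^{1/2}$, where $G_t=\sum_{s\le t}\bx_s\bx_s^\top$. It is $\Omega(T)$, because $\bx_t^\top G_t^\dagger\bx_t\ge x_{t,3}^2/\sum_{s\le t}x_{s,3}^2\ge\frac34$. The log-determinant in the second-order bound of \citet{MK20} is $\Omega(T)$ as well. None of these bounds improves on the order of the regret of always predicting zero. Theorem~\ref{th:main} with $\epsilon=1$ gives $O\bigl(\sqrt{T\ln T}\bigr)$.

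On particular sequences an earlier bound may still be smaller than ours, for instance through its additive terms. One can then add the predictions of the two algorithms, as proposed by \citet{Cut19}. The sum satisfies each of the two bounds, increased by the other algorithm's bound at $\bu=\bzero$.

\section{Lower bounds and minimax rates}
\label{sec-lower}
If $\norm{\bu}_0\le k$ and $\norm{\bv}_2\le B$, concavity shows that the sum in Theorem~\ref{th:main} is at most $k\ln\bigl(1+m_TB^2/(kC^2)\bigr)$. We now show that this is the right quantity, even for features known to lie in $[-1,1]$. The result interpolates between the $\Omega(C\sqrt{dT})$ bound of \citet{LACL16} and the $\Omega(CT)$ bound of \citet{Kot17}. The device of repeating each instance with random labels is from \citet{BPS09}.
\begin{theorem}
\label{th:lower}
Let $\ell$ be the absolute loss. Let $T\ge1$, $k,m\in\{2,\dots,d\}$, and $B\ge C>0$ with $mB^2\ge kC^2$. For every algorithm there are examples with $\norm{\bx_t}_\infty\le1$ and $\norm{\bx_t}_0\le m$, and a comparator with $\norm{\bu}_0\le k$, $\norm{\bu}_2\le B$, and $C_T(\bu)\le C$, such that
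\[
    R_T(\bu)=\Omega\left(C\sqrt{T\min\left\{T,\;k\ln\left(1+\frac{mB^2}{kC^2}\right)\right\}}\right)~.
\]
For a randomized algorithm, this holds for the expected regret.
\end{theorem}
\begin{proof}
Let $y_t=\varepsilon_tB\sqrt{k}$, where the $\varepsilon_t$ are independent uniform signs. Each $\bx_t$ will depend only on earlier signs, while $\bu$ may depend on all of them. The expected loss of the learner is at least $B\sqrt{k}$ per step. Since $|\bu^\top\bx_t|\le B\sqrt{k}$, the loss of $\bu$ is $B\sqrt{k}-\varepsilon_t\bu^\top\bx_t$. It therefore suffices to bound from below the gain $\E\sum_t\varepsilon_t\bu^\top\bx_t$, and by homogeneity we may take $C=1$.

Let $n$ be the largest power of two with $2n\le\min\{k,m\}$. Let $Q\in\{-1,+1\}^{n\times n}$ be a Hadamard matrix, so that $QQ^\top=nI$, and denote its rows by $Q_l$. Put $\rho=B\sqrt{n/k}$. Since $n>\min\{k,m\}/4$, our assumptions give $\rho>\frac12$.

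We use two constructions. Each has some number $N\le T$ of consecutive blocks of $\nu=\lfloor T/N\rfloor\ge T/(2N)$ steps. The instance is constant within a block, and is $\bzero$ on leftover steps. The letter $Y$, indexed by a block, denotes the sum of the signs $\varepsilon_t$ in it, and $\sign(0)=1$. By Khintchine's inequality, a sum of $\nu$ independent uniform signs has expected absolute value at least $\sqrt{\nu/2}$.

\emph{First construction.}
Take $G=\lfloor k/(2n)\rfloor$ disjoint groups of $2n$ coordinates, and let $J=1+\lfloor\log_3(2\rho)\rfloor\ge1$. Order the triples $(q,l,j)\in[G]\times[n]\times[J]$ lexicographically, and assign blocks to the first $N=\min\{T,GnJ\}$ of them. Let $s_{q,l,j}=\sign(Y_{q,l,j})$ for these triples, and $s_{q,l,j}=1$ for the others. In block $(q,l,j)$ the instance vanishes outside group $q$, where it equals
\[
    \frac{3^{j-1}}{2\rho}\bigl(Q_l,\,-a\,Q_l\bigr)\qquad\text{with}\qquad a=\sum_{j'<j}s_{q,l,j'}3^{-j'}~.
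\]
It has at most $2n\le m$ nonzero entries, all in $[-1,1]$. The comparator vanishes outside the groups, and on group $q$ it equals
\[
    \frac{\rho}{n}\bigl(Q^\top\balpha_q,\,Q^\top\boldsymbol{1}\bigr)\qquad\text{with}\qquad\alpha_{q,l}=\sum_{j=1}^Js_{q,l,j}3^{-j}~.
\]
Thus $\norm{\bu}_0\le k$ and $\norm{\bu}_2^2\le2G\rho^2\le B^2$. In block $(q,l,j)$,
\[
    \bu^\top\bx_t=\frac{3^{j-1}}{2}(\alpha_{q,l}-a)=\frac16\sum_{j'=j}^Js_{q,l,j'}3^{j-j'}~.
\]
This number has sign $s_{q,l,j}$ and absolute value in $[\frac1{12},\frac14]$. Hence $C_T(\bu)\le1$, and the gain is at least $\frac{N}{12}\sqrt{\nu/2}\ge\frac1{24}\sqrt{NT}$. As $Gn\ge k/4$, we have $N=\Omega\bigl(\min\{T,k\ln(2+\rho^2)\}\bigr)$.

\emph{Second construction.}
Assume $k\le m$ and $T\ge n$. Let $J=\min\{\lfloor\log_2(m/n)\rfloor,\lfloor T/n\rfloor\}\ge1$. We use $n2^J\le m$ coordinates, indexed by pairs $(i,\bs)\in[n]\times\{-1,+1\}^J$, and $N=nJ$ blocks, indexed by $(j,l)\in[J]\times[n]$. In block $(j,l)$, coordinate $(i,\bs)$ of the instance is $Q_{li}s_j$. Set
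\[
    \bu=\frac1{\sqrt{n}}\sum_{i=1}^n\be_{(i,\bs^{(i)})}\qquad\text{with}\qquad s^{(i)}_j=\sign\Bigl(\sum_{l=1}^nQ_{li}Y_{j,l}\Bigr)~.
\]
Then $\norm{\bu}_0\le k$ and $\norm{\bu}_2=1\le B$. For fixed $j$, the predictions of $\bu$ on the $n$ blocks $(j,l)$ are the image of a sign vector under $Q/\sqrt{n}$, so their squares sum to $n$. Hence $C_T(\bu)^2=\nu N/T\le1$. The gain is
\[
    \frac1{\sqrt{n}}\sum_{i,j}\E\Bigl|\sum_{l=1}^nQ_{li}Y_{j,l}\Bigr|\ge\frac{N}{\sqrt{n}}\sqrt{\frac{n\nu}{2}}\ge\frac12\sqrt{NT}~.
\]
As $n>k/4$, we have $N=\Omega\bigl(\min\{T,k\ln(m/n)\}\bigr)$.

To conclude, note that $\ln(1+mB^2/k)=\ln(1+\rho^2m/n)\le\ln(2+\rho^2)+\ln(m/n)$. If $k>m$ then $m/n<4$, and if $T<n$ then the first construction has $N=T$. In both cases the first construction suffices. In the remaining case we take the better of the two.
\end{proof}

We can now find the minimax regret for the norm in the first bound of \eqref{eq:occ}. Let $\mathcal{V}$ be the least regret that an algorithm can guarantee for all convex $1$-Lipschitz losses, all sequences of $T$ examples in $\R^d$ with $m_T\le m$, and all comparators with $\norm{\bv}_1\le U$ and $C_T(\bu)\le C$. Since $C_T(\bu)\le\norm{\bv}_1$, only the case $C\le U$ needs to be considered.
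\begin{cor}
\label{cor:minimax}
Let $T\ge1$, $2\le m\le d$, and $r=U/C\ge1$. Set $\kappa=\min\{r^2,r\sqrt{m},d\}$ and $\scD=\kappa\ln(1+r\sqrt{m}/\kappa)$. Then $\mathcal{V}=\Theta\bigl(C\sqrt{T\min\{T,\scD\}}\bigr)$. Explicitly, $\mathcal{V}$ has the order of the minimum of $CT$ and
\[
\begin{cases}
    U\sqrt{T\ln(1+\sqrt{m}/r)} & \text{if } r\le\sqrt{m},\\[2pt]
    m^{1/4}\sqrt{UCT} & \text{if } \sqrt{m}\le r\le d/\sqrt{m},\\[2pt]
    C\sqrt{dT\ln(1+r\sqrt{m}/d)} & \text{if } r\ge d/\sqrt{m}.
\end{cases}
\]
Algorithm~\ref{alg:main} with $\epsilon=C$ has regret $O(C\sqrt{T\scD})$ without knowing $T$, $m$, or $U$.
\end{cor}
\begin{proof}
Predicting zero has regret at most $CT$, so for the upper bound it is enough to prove the last claim. Note that $\kappa\ge1$ and $\scD\ge\kappa\ln2$. For a comparator with at most $k$ nonzero entries and $\norm{\bv}_1\le U$, the inequality $1+z^2\le(1+z)^2$ and concavity give
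\begin{equation}
\label{eq:sparse}
    \sum_i\ln\bigl(1+mv_i^2/C^2\bigr)\le2k\ln\bigl(1+r\sqrt{m}/k\bigr)~.
\end{equation}
If $\kappa=d$, use this with $k=d$ in Theorem~\ref{th:main}. If $\kappa=r\sqrt{m}$, use instead $\ln(1+z^2)\le z$ for $z\ge0$.

If $\kappa=r^2$, we use Maurey's sampling argument, as \citet{GY14} do for the square loss. The case $\bv=\bzero$ is covered by Corollary~\ref{cor:old}. Otherwise, let $\bu'$ be the average of $k=\lceil r^2\rceil$ independent draws from the convex combination \eqref{eq:hull}. Then $\Rlin_T(\bu)=\E\Rlin_T(\bu')$ and $\E\,C_T(\bu')^2\le C^2+U^2/k\le2C^2$. Apply Theorem~\ref{th:main} to $\bu'$ with $C'=\max\{C,C_T(\bu')\}$, which satisfies $C\le C'\le U$ and $\E\,C'\le\sqrt3\,C$. By \eqref{eq:sparse}, the quantity under the inner square root is at most $\ln(e+r)+4\scD=O(\scD)$, as required.

For the lower bound, the examples of Theorem~\ref{th:lower} satisfy $\norm{\bv}_1\le\norm{\bu}_1\le B\sqrt{k}$. If $\kappa\ge2$, take $k=\lfloor\kappa\rfloor$ and $B=U/\sqrt{k}$. The hypotheses hold because $k\le r^2$ and $k\le r\sqrt{m}$, and we have $k\ln(1+mr^2/k^2)\ge\scD/2$. If $\kappa<2$, then $r^2<2$ and $\scD=O(\ln m)$. In this case take $k=2$ and replace both $B$ and $C$ by $C/\sqrt2$.
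\end{proof}
At $r=1$ this is the rate $U\sqrt{T\ln m}$ of \citet{OCC15}. For fixed $d$ and $C$, their tuned bound grows linearly in $U$, whereas the minimax regret grows as $\sqrt{\ln U}$ until it reaches the order of $CT$. Since the lower bound uses features in $[-1,1]$, not knowing the scales costs at most a constant factor in every regime.

\section{Efficient updates}
\label{sec-eff}
The integrands in Algorithm~\ref{alg:main} are not log-concave, and we make no claim about its running time. This section examines what can be done in polynomial time.

\subsection{A second-order algorithm}
We start second-order learners at every step, each with the scales frozen at its starting time. The restarts follow \citet{HS09}, and the Gaussian potential is of the kind used by \citet{Kot17} and \citet{MK20}. The point is that a feature can be ignored until it first comes within a large factor of its final scale. A comparator therefore needs only one restart for each feature it uses.

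There is one learner for each $j\in\{1,2,4,\dots\}$ and each starting time $\tau\ge j$. Let $\rho=2^j$. For $t\ge\tau$, let $z_{t,i}=x_{t,i}/b_{\tau,i}$ if $0<|x_{t,i}|\le\rho\,b_{\tau,i}$, and $z_{t,i}=0$ otherwise. Define $A_t=\rho^{-2}I+\sum_{s=\tau}^t\bz_s\bz_s^\top$, $\btheta_t=-\sum_{s=\tau}^tg_s\bz_s$, and
\[
    \Phi_t(\btheta)=\E_{\bw\sim\mathcal{N}(\bzero,\rho^2I)}\exp\left(\bw^\top\btheta-\frac12\sum_{s=\tau}^t(\bw^\top\bz_s)^2\right)
    =\frac{\exp\bigl(\frac12\btheta^\top A_t^{-1}\btheta\bigr)}{\sqrt{\det(\rho^2A_t)}}~.
\]
The bet of this learner and the overall prediction are
\begin{equation}
\label{eq:eff}
    \beta_t^{j,\tau}=\frac{\Phi_t(\btheta_{t-1}+\bz_t)-\Phi_t(\btheta_{t-1}-\bz_t)}{2}~,\qquad
    \yhat_t=\frac{\epsilon}{t}\sum_{j\le\tau\le t}\frac{\beta_t^{j,\tau}}{2j\,\tau(\tau+1)}~.
\end{equation}
These predictions are scale-invariant. With rank-one updates of inverses and determinants, step $t$ takes $O\bigl(d^2t\ln(2t)\bigr)$ operations on real numbers, including exponentials and square roots.
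\begin{theorem}
\label{th:eff}
For all $T\ge1$, $\bu\in\R^d$, and positive $C\ge C_T(\bu)$, the predictions \eqref{eq:eff} satisfy
\[
    \Rlin_T(\bu)\le\epsilon+O\Bigl(C\sqrt{\norm{\bu}_0T\Lambda}\Bigr)
    \qquad\text{where}\qquad
    \Lambda=d\ln\left(2T+\frac{T\norm{\bv}_1}{C}\right)+\ln\left(e+\frac{C}{\epsilon}\right)~.
\]
\end{theorem}
\begin{proof}
Convexity of $\Phi_t$ and the inequality $\cosh a\le e^{a^2/2}$ give
\[
    \Phi_t(\btheta_t)+g_t\beta_t^{j,\tau}\le\frac{\Phi_t(\btheta_{t-1}+\bz_t)+\Phi_t(\btheta_{t-1}-\bz_t)}{2}\le\Phi_{t-1}(\btheta_{t-1})~.
\]
So the reward of learner $(j,\tau)$ on an interval $[\tau,\tau']$ is at least $\Phi_{\tau'}(\btheta_{\tau'})-1\ge-1$. Since $\frac1t=\sum_{\tau'\ge t}\frac1{\tau'(\tau'+1)}$, our prediction is a weighted sum over triples $j\le\tau\le\tau'$, where the triple stands for learner $(j,\tau)$ stopped after step $\tau'$. The weights $\epsilon/\bigl(2j\tau(\tau+1)\tau'(\tau'+1)\bigr)$ sum to at most $\epsilon$, and those with $\tau'\le T$ are at least $q=\epsilon/(8T^5)$. Thus, for any distinct triples with $\tau'\le T$ and final potentials $\Phi^{(1)},\dots,\Phi^{(n)}$,
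\begin{equation}
\label{eq:intervals}
    \sum_{t=1}^Tg_t\yhat_t\le\epsilon-q\sum_{l=1}^n\Phi^{(l)}~.
\end{equation}
With $n=0$ this settles the case $\bu=\bzero$.

Let $k=\norm{\bu}_0\ge1$ and $N=C\sqrt{T}$. Let $j$ be the least power of two with $\rho=2^j\ge\sqrt{T}\norm{\bv}_1/C$, so that $dj=O(\Lambda)$. By Cauchy--Schwarz, the steps $t<j$ contribute at most $N\sqrt{j}$ to $Z=-\sum_tg_t\bu^\top\bx_t$. If $j>T$, we conclude by \eqref{eq:intervals} with $n=0$.

Otherwise, for each $i$ with $u_i\ne0$, let $\tau_i$ be the first $t\ge j$ with $b_{t,i}\ge b_{T,i}/\rho$. Put $p_t=\sum_{i:\,\tau_i\le t}u_ix_{t,i}$. For $j\le t\le T$ we have
\[
    |\bu^\top\bx_t-p_t|\le\norm{\bv}_1/\rho\le C/\sqrt{T}~.
\]
The distinct values of $\tau_i$ are the left endpoints of $n\le\min\{k,T\}$ intervals that partition $[\min_i\tau_i,T]$. Consider the $l$-th interval $[\tau,\tau']$ and the learner $(j,\tau)$. Define $\bw^{(l)}$ by $w^{(l)}_i=u_ib_{\tau,i}$ if $u_i\ne0$ and $\tau_i\le\tau$, and $w^{(l)}_i=0$ otherwise. The features with $\tau_i\le\tau$ satisfy $|x_{t,i}|\le b_{T,i}\le\rho\,b_{\tau,i}$, so the learner does not truncate them. Hence $p_t=\bz_t^\top\bw^{(l)}$ on the interval. Writing $Z_l=\btheta_{\tau'}^\top\bw^{(l)}$ and $N_l^2=(\bw^{(l)})^\top A_{\tau'}\bw^{(l)}$, we obtain
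\[
    Z\le N\sqrt{j}+N+\sum_{l=1}^nZ_l~,\qquad
    \sum_{l=1}^nN_l^2\le\frac{n\norm{\bv}_1^2}{\rho^2}+\sum_{t=j}^Tp_t^2\le C^2+(N+C)^2\le5N^2~.
\]
For any $\lambda>0$ we have $\frac12\btheta_{\tau'}^\top A_{\tau'}^{-1}\btheta_{\tau'}\ge\lambda Z_l-\frac12\lambda^2N_l^2$. Moreover, $\det(\rho^2A_{\tau'})\le(1+\rho^4T)^d$ by Hadamard's inequality. Together with \eqref{eq:log}, these give
\[
    Z_l-q\Phi^{(l)}\le\frac{\lambda N_l^2}{2}+\frac1\lambda\left(\frac d2\ln(1+\rho^4T)+\ln\frac1{\lambda q}\right)~.
\]
Take $\lambda=\sqrt{k\Lambda}/N\ge1/N$, so that the bracket is at most $O(\Lambda)$. Summing over $l$ and using \eqref{eq:intervals} yields $\Rlin_T(\bu)\le\epsilon+O(N\sqrt{k\Lambda})$.
\end{proof}
In particular, this algorithm also has regret $O\bigl(\sqrt{T\ln T}\bigr)$ on example \eqref{eq:example}.

\subsection{A reduction from sparse regression}
For dense comparators, and ignoring logarithms, Theorem~\ref{th:eff} gives $Cd\sqrt{T}$ while Theorem~\ref{th:main} gives $C\sqrt{dT}$. When the scales are known, second-order methods attain the $\sqrt{d}$ dependence efficiently \citep{CO18}. When they are unknown, any algorithm that attains it can be used for sparse regression.
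\begin{prop}
\label{prop:red}
Let $\ell$ be the absolute loss, $1\le k\le N$, and $U\ge1$. Let $P$ be a joint distribution of $n$ examples with $\bx_t\in[-1,1]^N$ and of a comparator with $\norm{\bu}_0\le k$, $\norm{\bu}_1\le U$, and $C_n(\bu)\le1$. Set $d=2N$, $J=\lfloor N/k\rfloor$, and $T=Jn$. Suppose that an algorithm in dimension $d$ has regret at most $\sqrt{T\scD}$ against every comparator with $C_T\le2$ and $\norm{\bv}_1\le JU$. Then, using one run of this algorithm and fewer than $J$ simulated draws from $P$, one can predict the examples of a fresh draw online, with expected regret at most $2\sqrt{nk\scD/d}+1$ against its comparator.
\end{prop}
\begin{proof}
Present $J$ independent draws in consecutive blocks, and let $\rho=JUT$. In block $j$, place the instances on the first $N$ coordinates that have not been retired, and multiply them by $\rho^j$. After the block, retire the coordinates that carry the support of its comparator $\bu^{(j)}$, and keep them at zero from then on. At most $Jk\le N$ coordinates are ever retired.

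The embedded comparators have disjoint supports, so $\bar{\bu}=\sum_j\rho^{-j}\bu^{(j)}$ has $\norm{\bv}_1\le JU$. In block $j$, the earlier summands predict zero, and the later ones contribute at most $JU/\rho=1/T$ in absolute value. Hence $C_T(\bar{\bu})\le2$, and the regrets of the $J$ blocks against their own comparators sum to at most $\sqrt{T\scD}+1$. Now choose $j\in[J]$ uniformly, simulate the first $j-1$ blocks, and present the fresh examples as block $j$. The expected regret is at most $(\sqrt{T\scD}+1)/J$, and $J\ge d/(4k)$.
\end{proof}
Theorem~\ref{th:main} meets the hypothesis with $\scD=O\bigl(d\ln(dU)\bigr)$. A polynomial-time algorithm with this guarantee would have small average regret after $O\bigl(k\ln(dU)\bigr)$ examples of any efficiently samplable $k$-sparse problem, however correlated its features. \citet{BDT24} and \citet{KKMR24} give evidence that efficient sparse regression needs about $k^2$ examples. This indicates a computational obstacle, but it is not an unconditional lower bound.

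\section{Conclusions}
\label{sec-conc}
We showed that a scale-invariant learner can pay for the predictions of the comparator, with only a logarithmic charge for its weights and no assumption on how the scales evolve. The bound contains those of \citet{OCC15} up to constants, and it yields the minimax regret in all regimes of weight norm and prediction size. The logarithmic dependence on the weights can also be obtained in polynomial time.

Two questions remain open. The first is whether an efficient algorithm can improve on the factor $d$ in Theorem~\ref{th:eff}. The second is whether that theorem can be matched with a cost per step that does not grow with $t$.

\appendix
\section*{Technical lemmas}
\begin{proof}[Proof of Lemma~\ref{l:tanh}]
Writing $\tau=\tanh a$, we have
\[
    \phi'(a)=-\frac{g(1-\tau^2)}{1-g\tau}~,\qquad
    \phi''(a)=(1-\tau^2)\left(\frac{1-g^2}{(1-g\tau)^2}-1\right)~.
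\]
Since $0<1-g\tau\le1+|g|$, the bracket is at least $\frac{1-|g|}{1+|g|}-1=-\frac{2|g|}{1+|g|}$. The factor $1-\tau^2$ lies in $(0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:student}]
The variable $\sqrt3\,\xi$ has Student's distribution with three degrees of freedom. So $\xi$ has mean $0$, variance $1$, and characteristic function $\varphi(s)=(1+|s|)e^{-|s|}$.

For (i), the case $c=1$ is trivial, so let $c<1$. We differentiate $\tau\mapsto-\ln\varphi(\tau s)$ and then use the identity $\int_0^\infty\frac{\omega^2\,d\omega}{(1+\omega^2)(a^2+\omega^2)}=\frac{\pi}{2(1+a)}$, valid for $a\ge0$. This gives
\[
    -\ln\frac{\varphi(s)}{\varphi(cs)}
    =\int_c^1\frac{\tau^2s^2}{1+\tau|s|}\,\frac{d\tau}{\tau}
    =\frac2\pi\int_c^1\!\!\int_0^\infty\left(1-\frac1{1+\tau^2s^2/\omega^2}\right)\frac{\omega^2}{1+\omega^2}\,d\omega\,\frac{d\tau}{\tau}~.
\]
The map $s\mapsto1/(1+\tau^2s^2/\omega^2)$ is the characteristic function of a Laplace law. If the inner integral is restricted to $\omega\le n$, the measure becomes finite, and the right-hand side is minus the logarithm of a compound Poisson characteristic function. Letting $n\to\infty$, L\'evy's continuity theorem shows that $\varphi(s)/\varphi(cs)$ is the characteristic function of some random variable $\zeta$. If $\zeta$ is independent of $\xi$, then $c\,\xi+\zeta$ has characteristic function $\varphi$. Finally, $\varphi(s)/\varphi(cs)=1-\frac12(1-c^2)s^2+o(s^2)$ as $s\to0$, so $\zeta$ has mean $0$ and variance $1-c^2$.

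For (ii), Jensen's inequality and the symmetry of $p$ give
\[
    \E\ln\frac{p(\xi)}{p(\xi+z)}
    \le2\ln\E\,\frac{1+(\xi+z)^2}{1+\xi^2}
    =2\ln\left(1+z^2\,\E\frac1{1+\xi^2}\right)
    \le2\ln(1+z^2)~.\qedhere
\]
\end{proof}

\end{document}
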